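# Profile Least Squares for Longitudinal Data: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Profile least squares with local linear smoothing is a standard method for fitting partially linear models to longitudinal data. Fan and Li (2004) gave an asymptotic representation and a normal limit for the estimator, for bandwidths of order $n^{-a}$ with $1/8<a<1/2$. They left the regularity conditions implicit and omitted the remainder calculations. In this paper, a short and complete proof is given for the whole bandwidth range. It assumes smooth mean functions, a light-tailed Lipschitz kernel, second moments, and a weighted visit intensity bounded away from zero and infinity on a compact interval. The remainder is controlled by three uses of the formula for the variance of a sample mean. Visit times may depend on the covariates, provided that the covariates are centered at their mean among the visits. A separate argument removes the intensity condition when the visit times are independent of the measured processes, the variances are bounded, and the number of visits has enough moments. The oracle property of the penalized estimator follows, under local conditions on the penalty that the SCAD satisfies.

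KEY WORDS: Counting process; Local linear regression; Oracle property; Partially linear model; Profile least squares; Sobolev norm.

## 1 Introduction

Subjects in a longitudinal study are seldom seen at common times, and the time trend of the response is seldom known in parametric form. A model that accommodates both features is

$$y(t)=\alpha_0(t)+\boldsymbol\beta_0^T\mathbf x(t)+\varepsilon(t),\tag{1.1}$$

with an unknown baseline function $\alpha_0$ and a $d$-dimensional coefficient $\boldsymbol\beta_0$. See Zeger and Diggle (1994) and Lin and Ying (2001). Fan and Li (2004) estimated $\boldsymbol\beta_0$ by removing a local linear trend from the response and from each covariate, and then applying least squares. Their main theorem gives the asymptotic normality of this estimator, and their variable selection theory rests on it.

The difficulty is that the trends are estimated from the same dependent observations that enter the final regression. Fan and Li (2004) asserted the required orders of the remainders by analogy with Müller and Stadtmüller (1993). Detailed proofs in related models use moment calculations for multiple kernel sums (Robinson, 1988), or uniform approximations of kernel averages followed by term-by-term bounds (Fan and Huang, 2005; Fan, Huang and Li, 2007). Sun, Cao, Chen and Fine (2023) studied the estimator when covariates are omitted. Cross-fitting (Chernozhukov *et al.*, 2018) avoids the difficulty by changing the estimator. Chen, Syrgkanis and Austern (2022) replaced cross-fitting by leave-one-out stability conditions, which must then be verified for the smoother.

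In this paper, we measure the smoothing error in the norm

$$\|f\|_h^2=\int\{f(t)^2+h^2f'(t)^2\}\,dt,$$

where $h$ is the bandwidth. Under the smoothness, moment and intensity conditions of Section 2, the error has its usual order $h^2+(nh)^{-1/2}$ in this norm, and the noise has order $(nh)^{-1/2}$ in the dual norm. Multiplying the two bounds controls the troublesome cross terms, however the error depends on the noise. The local design matrix needs only to be bounded, and its limit is never computed. No U-statistic, exponential inequality, entropy bound or leave-one-out comparison enters this proof.

The ingredients have precedents. Splitting each variable into trend and noise goes back to Speckman (1988) and Robinson (1988). Andrews (1991, 1994) controlled empirical processes through series expansions and through the smoothness of kernel estimates. The closest antecedent is the smoothing spline theory of Shang and Cheng (2013) and Cheng and Shang (2015), where a bandwidth-scaled Sobolev norm arises from the roughness penalty; see also Mammen and van de Geer (1997). Bounding local polynomial fits through interval counts and a smallest eigenvalue is standard (Tsybakov, 2009, Section 1.6). Our contribution is to combine these devices into a second-moment proof for the local linear estimator.

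Section 2 states the conditions and the asymptotic results, including a supplement for irregular visit times. Section 3 draws the consequences for variable selection. The proofs are in the Appendix, where Section A.1 is the entire proof of the main theorem. Numbers cited from Fan and Li refer to their preprint.

## 2 Estimation of Parametric Component

Consider $n$ independent and identically distributed subjects following (1.1). Subject $i$ is seen at times $t_{i1},\dots,t_{iJ_i}$, with counting process $N_i$. No correlation structure is imposed within a subject, and the index $i$ is dropped for a generic subject. Let $w$ be a deterministic, bounded, nonnegative weight function. Visits of zero weight are discarded, and the others are assumed to lie in a compact interval $\mathcal T$. For scalar or vector processes $z$ and $\tilde z$, write

$$\langle z,\tilde z\rangle_n=\frac1n\sum_{i=1}^n\int z_i(t)\tilde z_i(t)^Tw(t)\,dN_i(t).$$

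A function of $t$ is regarded as a process common to all subjects.

### 2.1 Profile least-squares estimator

Given a kernel $K$, let $(Sz)(t)$ be the value of $\theta_1$ at a minimizer of

$$\sum_{i,j}\Big\{z_i(t_{ij})-\theta_1-\theta_2\frac{t_{ij}-t}{h}\Big\}^2w(t_{ij})K\Big(\frac{t_{ij}-t}{h}\Big).$$

If $K\ge0$ and $K(0)>0$, this value is unique at every visit time. The smoother $S$ acts on vectors componentwise. The profile least-squares estimator is

$$\widehat{\boldsymbol\beta}=\mathbf D_n^{-1}\langle\mathbf x-S\mathbf x,\,y-Sy\rangle_n,\qquad \mathbf D_n=\langle\mathbf x-S\mathbf x,\,\mathbf x-S\mathbf x\rangle_n.\tag{2.1}$$

### 2.2 Regularity conditions

Let $\mathbf m(t)=E\{\mathbf x(t)\,dN(t)\}/E\{dN(t)\}$ be the mean covariate among visits at time $t$, and put $\mathbf u=\mathbf x-\mathbf m$. We use the marginal model only through the equations

$$E\int f\mathbf u\,w\,dN=0,\qquad E\int f\varepsilon\,w\,dN=0,\qquad E\int\mathbf u\varepsilon\,w\,dN=0,\tag{2.2}$$

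for all bounded Borel functions $f$ of time. The first is the definition of $\mathbf m$.

These equations hold in the formulation of Lin and Ying (2001), which Fan and Li adopt. Let $\xi(t)$ indicate that the subject is uncensored. That formulation assumes

$$E\{dN(t)\mid\mathbf x(t),y(t),\xi(t)\}=\xi(t)e^{\boldsymbol\gamma^T\mathbf x(t)}d\Lambda(t),\qquad E\{\varepsilon(t)\mid\mathbf x(t),\xi(t)=1\}=0,$$

and (2.2) follows by iterated expectation. If $\boldsymbol\gamma=0$ and censoring is independent of the covariates, then $\mathbf m(t)=E\mathbf x(t)$.

With $\mathbf a^{\otimes2}=\mathbf a\mathbf a^T$, define

$$\widehat\Sigma_n=\langle\mathbf u,\mathbf u\rangle_n,\quad \widehat\xi_n=\langle\mathbf u,\varepsilon\rangle_n,\quad \mathbf A=E\int\mathbf u^{\otimes2}w\,dN,\quad \mathbf B=E\Big(\int\mathbf u\varepsilon\,w\,dN\Big)^{\otimes2}.$$

The conditions are as follows.

**(C1)** Equations (2.2) hold, $\mathbf A$ and $\mathbf B$ are finite, and $\mathbf A$ is positive definite.

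**(C2)** The functions $\alpha_0$ and $\mathbf m$ have Lipschitz first derivatives on $\mathcal T$.

**(C3)** The kernel is nonnegative and Lipschitz, $K(0)>0$, and $K(r)+|K'(r)|\le C(1+|r|)^{-6}$ almost everywhere.

**(C4)** The measure $\mu(dt)=w(t)E\{dN(t)\}$ has a density bounded away from zero and infinity on $\mathcal T$, and $E\{\int(1+|\mathbf u|+|\varepsilon|)w\,dN\}^2<\infty$.

Conditions (C2)–(C4) are not listed in Fan and Li's statement. They make explicit the setting of the local linear theory that their proof invokes. The order $h^4+1/(nh)$ in their (A.4) is the squared bias for a function with two derivatives, plus the variance at a point of positive intensity. Condition (C3) admits the Epanechnikov, biweight, triweight and Gaussian kernels.

### 2.3 Asymptotic result

**Theorem 2.1** *Assume (C1)–(C4), and let $h=bn^{-a}$ with $b>0$ and $1/8<a<1/2$. Then*

$$\widehat{\boldsymbol\beta}-\boldsymbol\beta_0=\widehat\Sigma_n^{-1}\widehat\xi_n+O_P\{h^4+(nh)^{-1}\}.$$

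*In particular,*

$$\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta_0)=\sqrt n\,\widehat\Sigma_n^{-1}\widehat\xi_n+o_P(1)\xrightarrow{\mathcal L}N(0,\mathbf A^{-1}\mathbf B\mathbf A^{-1}).\tag{2.3}$$

When $\mathbf m(t)=E\mathbf x(t)$, (2.3) is exactly the conclusion of Fan and Li's Theorem 2.1. Their equation (A.1) uses this equality tacitly, and their representation can fail without it.

To see this, let $x$ be a time-constant Bernoulli$(1/2)$ variable. Given $x$, let $N$ be Poisson on $[0,1]$ with rate $2^x$. Take $w=1$, $\alpha_0=0$, and a time-constant standard normal $\varepsilon$ independent of $(x,N)$. Theorem 2.1 applies with $m=2/3$, so the influence function is a nonzero multiple of $(x-2/3)\varepsilon J$. This is not a multiple of $(x-1/2)\varepsilon J$, as centering at $Ex$ would require.

### 2.4 Irregular visit times

Condition (C4) excludes fixed visit times and intensities that vanish at the end of follow-up. Both are allowed by the following alternative.

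**(C5)** Given $N$, the values of $\mathbf u$ and $\varepsilon$ at each visit have mean zero and second moments bounded by a constant. Moreover, $EJ^\nu<\infty$ for some $\nu>2/(1-2a)$.

**Theorem 2.2** *Assume (C1)–(C3) and (C5), with $h$ as in Theorem 2.1. Then (2.3) holds, whatever the distribution of the visit times in $\mathcal T$.*

The first part of (C5) holds when $N$ is independent of $(\mathbf x,\varepsilon)$ and the variances are bounded. It therefore covers the visit schemes in Cases I, III and IV of Fan and Li's simulations. Neither theorem covers a discontinuous kernel, or informative visit times with an irregular intensity.

## 3 Variable Selection

### 3.1 Penalized least squares

Consider the criterion

$$\mathcal L(\boldsymbol\beta)=\frac n2\big\langle(I-S)(y-\boldsymbol\beta^T\mathbf x),(I-S)(y-\boldsymbol\beta^T\mathbf x)\big\rangle_n+n\sum_{j=1}^dp_{jn}(|\beta_j|).$$

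Each penalty $p_{jn}$ has a tuning parameter $\lambda_{jn}$, is nonnegative and lower semicontinuous, and vanishes at zero. Suppose that exactly the first $d_0$ components of $\boldsymbol\beta_0$ are nonzero, and partition vectors and matrices accordingly. Put $a_n=\max_{j\le d_0}|p'_{jn}(|\beta_{j0}|)|$.

**(P)** There are $\eta_n\to0$ with $\eta_n/(n^{-1/2}+a_n)\to\infty$ such that, for $j\le d_0$, $p''_{jn}$ exists within distance $\eta_n$ of $|\beta_{j0}|$ for large $n$, and tends to zero uniformly there.

Fan and Li require $a_n\to0$ and $p''_{jn}(|\beta_{j0}|)\to0$. Condition (P) is the locally uniform version used by their Taylor expansion.

### 3.2 Sampling properties

**Theorem 3.1** *Assume (P) and the conditions of Theorem 2.1 or 2.2. With probability tending to one, $\mathcal L$ has a local minimizer $\check{\boldsymbol\beta}$, and it can be chosen so that $|\check{\boldsymbol\beta}-\boldsymbol\beta_0|=O_P(n^{-1/2}+a_n)$.*

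For $j\le d_0$, let $\mathbf b$ have entries $p'_{jn}(|\beta_{j0}|)\operatorname{sgn}(\beta_{j0})$, and let $\Sigma$ be diagonal with entries $p''_{jn}(|\beta_{j0}|)$.

**Theorem 3.2 (Oracle property)** *In addition to the conditions of Theorem 3.1, assume that $a_n=O(n^{-1/2})$ and that, for $j>d_0$, $\sqrt n\lambda_{jn}\to\infty$ and*

$$\liminf_{n\to\infty}\ \liminf_{\theta\to0+}\ p'_{jn}(\theta)/\lambda_{jn}>0.\tag{3.1}$$

*Then there is a root-$n$ consistent local minimizer such that*

*(i) $\check{\boldsymbol\beta}_2=\mathbf 0$ with probability tending to one;*

*(ii) $\sqrt n\{(\mathbf A_{11}+\Sigma)(\check{\boldsymbol\beta}_1-\boldsymbol\beta_{10})+\mathbf b\}\xrightarrow{\mathcal L}N(\mathbf 0,\mathbf B_{11})$.*

*Suppose further that, for some $c>0$, every fixed $M$ and all large $n$, $p'_{jn}\ge c\lambda_{jn}$ on $(0,Mn^{-1/2}]$ for $j>d_0$. Then every root-$n$ consistent local minimizer satisfies (i) and (ii).*

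The SCAD penalty of Fan and Li (2001) meets all these conditions when $\lambda_{jn}\to0$ and $\sqrt n\lambda_{jn}\to\infty$. The proofs follow the plan of that paper. We also use the device of checking that the submodel solution is a local minimizer, as in Kim, Choi and Oh (2008).

## Appendix

Throughout, $n$ is large, and $c$ and $C$ are positive constants that do not depend on $n$.

### A.1 Proof of Theorem 2.1

Let $z=g+v$ be any one of the $d+1$ scalar processes

$$x_k=m_k+u_k\quad(1\le k\le d),\qquad y-\boldsymbol\beta_0^T\mathbf x=\alpha_0+\varepsilon.$$

Its smoothing error is $e=Sz-g$, so that $z-Sz=v-e$. For two such processes,

$$R_n:=\langle z-Sz,\tilde z-S\tilde z\rangle_n-\langle v,\tilde v\rangle_n=\langle e,\tilde e\rangle_n-\langle v,\tilde e\rangle_n-\langle\tilde v,e\rangle_n.\tag{A.1}$$

We show that $R_n=O_P(\rho_n^2)$, where $\rho_n=h^2+(nh)^{-1/2}$. The only probabilistic tool is that independent copies $Y_i$ of a random element of a separable Hilbert space satisfy

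$$E\Big\|\frac1n\sum_{i=1}^nY_i-EY_1\Big\|^2\le\frac1nE\|Y_1\|^2.\tag{A.2}$$

This follows by expanding the square.

*Step 1: Counting visits.* Choose $\kappa>0$ so that $K\ge K(0)/2$ on $[-3\kappa,3\kappa]$. Divide $\mathcal T$ into equal cells $I$ of length between $\kappa h/2$ and $\kappa h$. Let $d\mu_n=n^{-1}\sum_iw\,dN_i$.

Apply (A.2) to the vectors $Y_i=(\int_Iw\,dN_i)_I$, whose Euclidean norms are at most $\int w\,dN_i$. This gives

$$\max_I|\mu_n(I)-\mu(I)|=O_P(n^{-1/2})=o_P(h).$$

By (C4), with probability tending to one,

$$ch\le\mu_n(I)\le Ch\quad\text{for every cell }I.\tag{A.3}$$

Pathwise bounds below are made on this event. Expectations are unconditional.

*Step 2: The noise.* Let $H$ be the Hilbert space of absolutely continuous functions on $\mathcal T$ with $\|f\|_h<\infty$. For $s,t\in I$ we have $f(s)^2\le f(t)^2+2\int_I|ff'|$. Averaging over $t$ yields

$$\sup_If^2\le\frac Ch\int_I(f^2+h^2f'^2).$$

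Hence $\sup|f|\le Ch^{-1/2}\|f\|_h$. Summing over the cells and using (A.3) also gives

$$\langle f,f\rangle_n\le C\|f\|_h^2.\tag{A.4}$$

Now apply (A.2) in the dual of $H$, to the functionals $Y_i:f\mapsto\int fv_iw\,dN_i$. They have mean zero by (2.2), and norm at most $Ch^{-1/2}\int|v_i|w\,dN_i$. Therefore

$$\sup_{\|f\|_h\le1}|\langle v,f\rangle_n|=O_P\{(nh)^{-1/2}\}.\tag{A.5}$$

*Step 3: The smoothing error.* Write $r=(s-t)/h$ and $\psi(r)=K(r)(1,r)^T$. Let $g_t(s)=g(s)-g(t)-g'(t)(s-t)$. Since the local fit reproduces straight lines, its normal equations give

$$e(t)=(1,0)\,G(t)^{-1}\{Q(t)+V(t)\},\tag{A.6}$$

where

$$G(t)=\frac1h\int\psi(r)(1,r)\,d\mu_n(s),\qquad Q(t)=\frac1h\int\psi(r)g_t(s)\,d\mu_n(s),$$

$$V(t)=\frac1{nh}\sum_{i=1}^n\int\psi(r)v_i(s)w(s)\,dN_i(s).$$

To bound $G(t)^{-1}$, take three consecutive cells, one of which contains $t$. Given $\theta\in\mathbb R^2$, let $r_1$ and $r_3$ minimize $(\theta_1+\theta_2r)^2$ as $s$ ranges over the closures of the two outer cells. These numbers lie in $[-3\kappa,3\kappa]$ and differ by at least $\kappa/2$. By (A.3),

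$$\theta^TG(t)\theta\ge c\{(\theta_1+\theta_2r_1)^2+(\theta_1+\theta_2r_3)^2\}\ge c'|\theta|^2.$$

Next, (C2) gives $|g_t(s)|\le Ch^2r^2$ and $h|\partial_tg_t(s)|\le Ch^2|r|$. The functions $G$, $Q$ and $V$ are finite sums of Lipschitz functions, so they may be differentiated termwise for almost every $t$. By (C3),

$$|G|+h|G'|+h^{-2}(|Q|+h|Q'|)\le\frac Ch\int\frac{d\mu_n(s)}{(1+|r|)^2}\le C,$$

where the last step sums over the cells using (A.3). Thus $\|Q\|_h\le Ch^2$, and both $G^{-1}$ and $h(G^{-1})'=-G^{-1}(hG')G^{-1}$ are uniformly bounded.

Finally, for each $s$, the function $t\mapsto h^{-1}\psi\{(s-t)/h\}$ has norm at most $Ch^{-1/2}$ in $H\times H$, by a change of variable. So $V$ is an average of independent elements of norm at most $Ch^{-1/2}\int|v_i|w\,dN_i$, which have mean zero by (2.2). A third use of (A.2) gives $E\|V\|_h^2\le C/(nh)$. The product rule in (A.6) now yields

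$$\|e\|_h\le C(\|Q\|_h+\|V\|_h)=O_P(\rho_n).\tag{A.7}$$

*Step 4: Conclusion.* By (A.4), (A.5) and (A.7), each term on the right of (A.1) is $O_P(\rho_n^2)$. Put $\zeta_n=\langle\mathbf x-S\mathbf x,(I-S)(\alpha_0+\varepsilon)\rangle_n$. We have shown that

$$\mathbf D_n=\widehat\Sigma_n+O_P(\rho_n^2),\qquad\zeta_n=\widehat\xi_n+O_P(\rho_n^2).\tag{A.8}$$

The range $1/8<a<1/2$ is exactly the range in which $\rho_n^2=o(n^{-1/2})$. By (C1), the law of large numbers and the central limit theorem, $\widehat\Sigma_n\to\mathbf A$ in probability and $\sqrt n\,\widehat\xi_n\xrightarrow{\mathcal L}N(0,\mathbf B)$. Since $\widehat{\boldsymbol\beta}-\boldsymbol\beta_0=\mathbf D_n^{-1}\zeta_n$, the theorem follows. ∎

### A.2 Proof of Theorem 2.2

By Step 4 above, it suffices to show that $R_n=o_P(n^{-1/2})$. We use conditional moment bounds in the manner of Speckman (1988) and Donald and Newey (1994). The bounds on the smoother come from a leverage version of the covering argument for kernel regression (Györfi *et al.*, 2002, Chapter 5).

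*Step 1: Deterministic bounds.* Index the pooled visits by $k,l=1,\dots,n^*$, and put $L=1+\log n^*$. Scale $K$ so that $K\le1$. Write $K_{kl}=K\{(t_l-t_k)/h\}$, $w_k=w(t_k)$ and $z^\circ=(w_k^{1/2}z_k)_k$.

Let $P^k$ be the orthogonal projection onto the vectors $\{(K_{kl}w_l)^{1/2}p(t_l)\}_l$, where $p$ ranges over straight lines. Then $(Sz)^\circ=Mz^\circ$, with

$$M_{kl}=\{K_{kl}/K(0)\}^{1/2}P^k_{kl}.$$

Put $q_l=\max_kK_{kl}P^k_{ll}$. A projection satisfies $P_{kl}^2\le P_{kk}P_{ll}$ and $\sum_lP_{kl}^2=P_{kk}$. Hence, for every vector $f$,

$$M_{kl}^2\le Cq_kq_l,\qquad(Mf)_k^2\le Cq_k\sum_lK_{kl}f_l^2.\tag{A.9}$$

We claim that, for every interval $I$ of length $h$,

$$\sum_{t_l\in I}q_l\le CL.\tag{A.10}$$

For each $j\ge0$, cut $I$ into at most $C2^j$ cells on which every function $K\{(\cdot-t)/h\}$ varies by at most $2^{-j-2}$. Let $\pi_{lj}$ be the leverage of visit $l$ in the $w$-weighted straight-line fit to its own cell. These leverages sum to at most two in each cell.

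If $2^{-j-1}<K_{kl}\le2^{-j}$, then $K_{kl'}\ge K_{kl}/2$ for all $l'$ in that cell. With $0/0=0$, it follows that

$$P^k_{ll}=\sup_p\frac{K_{kl}w_lp(t_l)^2}{\sum_{l'}K_{kl'}w_{l'}p(t_{l'})^2}\le2\sup_p\frac{w_lp(t_l)^2}{\sum_{l'\text{ in the cell}}w_{l'}p(t_{l'})^2}=2\pi_{lj}.$$

Using $P^k_{ll}\le1$ when $K_{kl}\le1/n^*$, we obtain

$$q_l\le\frac1{n^*}+\sum_{0\le j\le\log_2n^*}2^{1-j}\pi_{lj}.$$

Summation over $l$ proves (A.10).

By (A.9) and (A.10), $\sum_{k,l}M_{kl}^2\le C\sum_kq_k\le CL/h$. For the bias $\Delta=(Sg-g)^\circ$, apply (A.9) in row $k$ to $f=g_{t_k}^\circ$, the weighted Taylor remainder. By (C2), (C3) and (A.10),

$$|\Delta|^2\le Ch^4\sum_l\sum_k\frac{q_k}{(1+|t_l-t_k|/h)^2}\le CLn^*h^4.$$

*Step 2: Conditional moments.* Let $E_N$ denote expectation given all visit times, and put $J_*=\max_iJ_i$. By (C5), $v^\circ$ has conditional mean zero and a block diagonal covariance matrix of operator norm at most $CJ_*$. Since $e^\circ=Mv^\circ+\Delta$,

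$$E_N|e^\circ|^2\le CL(J_*/h+n^*h^4),\qquad E_N(v^{\circ T}\tilde\Delta)^2\le CJ_*Ln^*h^4.$$

It remains to bound $v^{\circ T}M\tilde v^\circ=\sum_{i,i'}T_{ii'}$, where $T_{ii'}$ is the contribution of the block of $M$ for subjects $i$ and $i'$. As $|M_{kl}|\le C(q_k+q_l)$,

$$E_N\sum_i|T_{ii}|\le CJ_*\sum_kq_k\le CJ_*L/h.$$

For $i\ne i'$, terms belonging to different unordered pairs of subjects are conditionally uncorrelated and have mean zero. Therefore

$$E_N\Big(\sum_{i\ne i'}T_{ii'}\Big)^2\le2\sum_{i\ne i'}E_NT_{ii'}^2\le CJ_*^2\sum_{k,l}M_{kl}^2\le CJ_*^2L/h.$$

Substitution in (A.1) gives $E_N|nR_n|\le CL(J_*/h+n^*h^4)$. Here $n^*=O_P(n)$ and $J_*=O_P(n^{1/\nu})$. The bound is $o_P(n^{1/2})$ because $1/\nu+a<1/2$ and $a>1/8$. ∎

### A.3 Proof of Theorem 3.1

Under either set of conditions, $\mathbf D_n\to\mathbf A$ in probability and $\sqrt n\,\zeta_n\xrightarrow{\mathcal L}N(0,\mathbf B)$. We have the identity

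$$\frac{\mathcal L(\boldsymbol\beta_0+\delta)-\mathcal L(\boldsymbol\beta_0)}n=\frac12\delta^T\mathbf D_n\delta-\zeta_n^T\delta+\sum_j\{p_{jn}(|\beta_{j0}+\delta_j|)-p_{jn}(|\beta_{j0}|)\}.$$

The penalty terms with $j>d_0$ are nonnegative. Expand the others using (P). With probability tending to one, the right side is at least

$$c|\delta|^2-(|\zeta_n|+\sqrt d\,a_n)|\delta|\quad\text{for all }|\delta|\le\eta_n.$$

A minimizer $\check\delta$ over this closed ball exists, and its value is at most zero. Thus

$$|\check\delta|\le(|\zeta_n|+\sqrt d\,a_n)/c=O_P(n^{-1/2}+a_n)=o_P(\eta_n).$$

With probability tending to one it is an interior point, and so a local minimizer. ∎

### A.4 Proof of Theorem 3.2

At any root-$n$ consistent point $\boldsymbol\beta_0+\check\delta$, the gradient of the quadratic part of $\mathcal L/n$ is

$$\mathbf D_n\check\delta-\zeta_n=O_P(n^{-1/2})=o_P(\lambda_{jn}),\qquad j>d_0.\tag{A.11}$$

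Apply Section A.3 within the subspace $\boldsymbol\beta_2=\mathbf 0$ to obtain a root-$n$ consistent local minimizer $\check{\boldsymbol\beta}$ on that subspace. By (3.1), for all large $n$, $p_{jn}(\theta)\ge c\lambda_{jn}\theta$ when $j>d_0$ and $\theta>0$ is small enough. By (A.11) and continuity, with probability tending to one the corresponding partial derivatives of the quadratic part are below $c\lambda_{jn}$ in absolute value near $\check{\boldsymbol\beta}$. Hence, on a sufficiently small ball about $\check{\boldsymbol\beta}$,

$$\mathcal L(\boldsymbol\beta_1,\boldsymbol\beta_2)\ge\mathcal L(\boldsymbol\beta_1,\mathbf 0)\ge\mathcal L(\check{\boldsymbol\beta}).$$

So $\check{\boldsymbol\beta}$ is a local minimizer in $\mathbb R^d$ satisfying (i).

Under the further condition of the theorem, take any root-$n$ consistent local minimizer. If $\check\beta_j\ne0$ for some $j>d_0$ and $|\check\beta_j|\le Mn^{-1/2}$, stationarity forces

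$$|(\mathbf D_n\check\delta-\zeta_n)_j|=p'_{jn}(|\check\beta_j|)\ge c\lambda_{jn}.$$

By (A.11), this has probability tending to zero. Since $M$ is arbitrary, (i) holds again.

Finally, given (i), stationarity in the first $d_0$ coordinates and (P) yield

$$\{\mathbf A_{11}+\Sigma+o_P(1)\}\check\delta_1+\mathbf b=\zeta_{n,1}.$$

Multiplying by $\sqrt n$ and using $\check\delta_1=O_P(n^{-1/2})$ proves (ii). ∎
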